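# A Symmetry Proof of Selection Consistency with Matrix-Valued Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that the maximum ratio criterion (MRC) of Li and Dong (2020) recovers the active rows of a matrix-valued predictor with probability tending to one. The assumptions are those of the original theorem: the predictor is matrix normal with fixed dimensions, its covariance is estimated by maximum likelihood, some but not all rows are active, and every active row has a nonzero population least squares coefficient. The proof combines the law of large numbers with one rotational symmetry. It uses no central limit theorem, no rate of convergence, and no second moment of the response. When the response has finite variance, the same coordinates give a short derivation of the weighted chi-square null limit of the row statistic, with the weights in closed form.

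**Keywords:** Equivariance; Matrix normal distribution; Maximum ratio criterion; Model-free variable selection; Rotational invariance

## 1 Introduction

In many regression problems each subject contributes a scalar response $Y$ and a whole matrix $X$ of measurements. In electroencephalography, for instance, the rows of $X$ are channels and the columns are time points, and one wants to know which of them matter. Li et al. (2010) developed dimension reduction for such data without a parametric link function. For vector predictors, Cook (2004) studied model-free tests of individual coordinates, and Yu et al. (2016) based such tests on differences of traces. Li and Dong (2020) extended trace differences to matrix normal predictors and derived the null limit of the statistic for one row. Their MRC ranks the row statistics and cuts the list at the largest ratio of consecutive values. Their main result, Theorem 2 of that paper, is that this rule is consistent.

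Rules of this kind were used by Lam and Yao (2012) and Ahn and Horenstein (2013) to count factors, and by Huang et al. (2014) to screen features. The difficulty in analyzing them is that a ratio of two null statistics is of the form $0/0$ in the limit, and might exceed the ratio at the true cut. One remedy is to change the rule by adding a ridge, as in Zhao et al. (2014). Another is to find the exact order of the null statistics. In the present problem, that means expanding the estimators, applying a central limit theorem, and checking that the limit has no atom at zero. It also requires a response with finite variance.

In this article we show that the order of the null statistics need not be found. After standardization, the inactive statistics are essentially squared projections of a single random matrix whose law is rotation invariant at every sample size. The unknown magnitude of that matrix cancels from each ratio. What remains is bounded in terms of a uniform random direction, whose law does not depend on $n$. This proves the consistency theorem without the null limit. Separately, we derive the null limit from one likelihood equation.

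Rotational invariance is a classical tool. It underlies spherical matrix distributions (Dawid, 1977), rotation tests (Langsrud, 2005), and the analysis of sure screening by Fan and Lv (2008). We have not seen it used to control the ratios in the MRC. The only earlier proofs of the two theorems that we know of are in the online supplement of Li and Dong (2020). That supplement was not available to us, so we work from the statements in their main text, and we use none of their results.

Section 2 fixes the setting, Section 3 states the results for rows, and Section 4 discusses their scope. Columns are treated in the Appendix. The proofs of the results in Section 3 are in the Supplementary Materials at the end of the article.

## 2 The General Setting

Let $X\sim N_{p,q}(0,U,V)$, meaning that $\mathrm{vec}(X)\sim N(0,V\otimes U)$ with $U$ and $V$ positive definite. The dimensions $p$ and $q$ are fixed. The pair $(U,V)$ can be replaced by $(sU,V/s)$ for any $s>0$, and we remove this ambiguity by taking $\mathrm{tr}(V)=q$. A subscript $-j$ deletes the $j$th row or column, $e_j$ is the $j$th coordinate vector, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

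The model of Li and Dong (2020) is $Y=g(X)+\varepsilon$, where $\varepsilon$ has mean zero and is independent of $X$. The active set $\mathcal A$ consists of the rows on which $g$ depends. All we use from this model is its consequence

$$Y\perp\!\!\!\perp X\mid X_{\mathcal A,\cdot}. \tag{1}$$

Throughout, $C=E(XY)$ is assumed to exist, and $\Psi=U^{-1}CV^{-1}$ is the matrix of population least squares coefficients. The data $(X^{(i)},Y^{(i)})$, $i=1,\dots,n$, are independent copies of $(X,Y)$, and $n>pq$.

## 3 Theory for Recovering the Active Rows

### 3.1 Population Level Identity

Let $p\ge2$. The contribution of row $j$ is measured by the trace difference

$$\delta_j=\mathrm{tr}\big(U^{-1}CV^{-1}C^{\mathrm T}\big)-\mathrm{tr}\big(U_{-j,-j}^{-1}C_{-j,\cdot}V^{-1}C_{-j,\cdot}^{\mathrm T}\big).$$

The following algebraic identity is a form of Proposition 1 of Li and Dong (2020).

**Proposition 1.** *For any positive definite $U,V$ and any $p\times q$ matrix $C$,*

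$$\delta_j=\frac{\|e_j^{\mathrm T}U^{-1}CV^{-1/2}\|^2}{e_j^{\mathrm T}U^{-1}e_j}.$$

### 3.2 Sample Level Statistic in Standard Coordinates

The statistic $\hat\delta_j$ replaces $C$ by $\hat C=n^{-1}\sum_i(X^{(i)}-\bar X)Y^{(i)}$, and replaces $(U,V)$ by the maximum likelihood estimator $(\hat U,\hat V)$, scaled so that $\mathrm{tr}(\hat V)=q$.

We need four standard properties of this estimator (Dutilleul, 1999; Srivastava et al., 2008; Drton et al., 2021; Hoff et al., 2023), and we include their proofs for completeness. The likelihood is centered at $\bar X$. If it is centered at the known mean $0$ instead, one deletes $\bar X$ from part 4, and all the arguments still apply.

**Proposition 2.** *Suppose $X\sim N_{p,q}(0,U,V)$. With probability one:*

1. *$(\hat U,\hat V)$ exists and is unique.*
2. *If each $X^{(i)}$ is replaced by $A_1X^{(i)}A_2^{\mathrm T}$, with $A_1,A_2$ invertible, then $(\hat U,\hat V)$ becomes $(sA_1\hat UA_1^{\mathrm T},\,s^{-1}A_2\hat VA_2^{\mathrm T})$ for some $s>0$. If $A_2=I_q$, then $s=1$.*
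3. *$\hat U\to U$ and $\hat V\to V$.*
4. *$\hat U=(nq)^{-1}\sum_i(X^{(i)}-\bar X)\hat V^{-1}(X^{(i)}-\bar X)^{\mathrm T}$.*

Suppose now that $Y$ is conditionally independent of $X$ given some $c$ of its rows, where $1\le c<p$. Relabel so that these rows come first, and put $m=p-c$. Write $U=LL^{\mathrm T}$, with $L$ lower triangular with positive diagonal, and define

$$Z=L^{-1}XV^{-1/2}=\begin{pmatrix}G\\ R\end{pmatrix},\qquad G\in\mathbb R^{c\times q},\quad R\in\mathbb R^{m\times q}.$$

The entries of $Z$ are independent standard normal variables. Let $\tilde U,\tilde V,\tilde C$ be the estimators computed from the sample $(Z^{(i)},Y^{(i)})$, and set

$$T=\tilde U^{-1}\tilde C\tilde V^{-1/2},\qquad a_j=L^{-1}e_j/\|L^{-1}e_j\|.$$

Since $L^{-1}$ is lower triangular, the first $j-1$ coordinates of the unit vector $a_j$ are zero.

**Proposition 3.** *In this setting:*

1. *$R$ is independent of $(G,Y)$.*
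2. *For every $j$,*
$$\hat\delta_j=\frac{\|a_j^{\mathrm T}T\|^2}{a_j^{\mathrm T}\tilde U^{-1}a_j}. \tag{2}$$
3. *Almost surely, $\tilde U\to I_p$, $\tilde V\to I_q$, and $T\to B:=E(ZY)=L^{\mathrm T}\Psi V^{1/2}$. The last $m$ rows of $B$ are zero.*

Part 1 is a block version of the residual independence in Proposition 2 of Li and Dong (2020).

### 3.3 Null Limit for an Individual Row

Write $U_{j,j|-j}=U_{j,j}-U_{j,-j}U_{-j,-j}^{-1}U_{-j,j}$.

**Theorem 1.** *Suppose $X\sim N_{p,q}(0,U,V)$, $\sigma^2=\mathrm{Var}(Y)<\infty$, and $Y\perp\!\!\!\perp X\mid X_{-j,\cdot}$. Then*

$$n\hat\delta_j\xrightarrow{D}U_{j,j|-j}^{-1}\sum_{\ell=1}^q d_\ell\,\chi^2_\ell(1),$$

*where the $\chi^2_\ell(1)$ are independent chi-square variables with one degree of freedom, the $d_\ell$ are the eigenvalues of $V^{-1/2}\Lambda V^{-1/2}$, and*

$$\Lambda=U_{j,j|-j}\left(\sigma^2V-q^{-1}C_{-j,\cdot}^{\mathrm T}U_{-j,-j}^{-1}C_{-j,\cdot}\right).$$

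This is Theorem 1 of Li and Dong (2020) with $\Lambda$ written out. We have not compared the formula with the one in their supplement. However, the law of a weighted chi-square sum determines its weights, so every correct expression for $\Lambda$ gives the same $d_\ell$.

### 3.4 Consistency of the Maximum Ratio Criterion

Order the statistics as $\hat\delta_{(1)}\ge\dots\ge\hat\delta_{(p)}\ge0$, and let

$$r_h=\hat\delta_{(h)}/\hat\delta_{(h+1)},\qquad \hat c=\operatorname*{argmax}_{1\le h\le p-1}r_h .$$

The MRC estimate $\hat{\mathcal A}$ consists of the rows with the $\hat c$ largest statistics. Ties may be broken in any way. We read $x/0$ as $\infty$ for $x>0$, and $0/0$ as $1$. These conventions cover degenerate cases such as a noiseless linear model with $q=1$, in which all inactive statistics vanish.

**Theorem 2.** *Suppose $X\sim N_{p,q}(0,U,V)$, $E(XY)$ exists, and (1) holds with $1\le|\mathcal A|<p$. Assume that the $j$th row of $\Psi$ is nonzero for every $j\in\mathcal A$. Then, for fixed $p$ and $q$, $\Pr(\hat{\mathcal A}=\mathcal A)\to1$ as $n\to\infty$.*

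This contains Theorem 2 of Li and Dong (2020). The restriction on $|\mathcal A|$ is inherent in the rule, which always selects between $1$ and $p-1$ rows. The errors may have infinite variance, in which case Theorem 1 does not apply. They also need not be additive, since only (1) is assumed.

## 4 Concluding Remarks

The consistency of the MRC rests on two facts. The law of large numbers separates the active statistics from the inactive ones, and symmetry keeps the inactive ones comparable with each other. The proof of Theorem 2 uses the covariance estimator only through its equivariance and consistency, so it applies to any estimator satisfying parts 2 and 3 of Proposition 2. It does not cover $\ell_1$-penalized estimators, which are not equivariant, and it makes no claim when $p$ or $q$ grows with $n$.

## Appendix: Theory for Recovering the Active Columns

Let $q\ge2$. We have $X^{\mathrm T}\sim N_{q,p}(0,V,U)$, and transposing the data exchanges $\hat U$ and $\hat V$ up to reciprocal scalars. By cyclicity of the trace, the column statistic $\hat\delta_k^{\mathrm{col}}$ of Li and Dong (2020) is the $k$th row statistic of $X^{\mathrm T}$. Applying Theorems 1 and 2 to $X^{\mathrm T}$ therefore proves their Theorems 3 and 4, in the following form.

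**Theorem 3.** *Suppose $X\sim N_{p,q}(0,U,V)$, $\sigma^2=\mathrm{Var}(Y)<\infty$, and $Y\perp\!\!\!\perp X\mid X_{\cdot,-k}$. Then $n\hat\delta_k^{\mathrm{col}}\xrightarrow{D}V_{k,k|-k}^{-1}\sum_{\ell=1}^p\tau_\ell\chi^2_\ell(1)$, where the $\tau_\ell$ are the eigenvalues of $U^{-1/2}\Gamma U^{-1/2}$ and*

$$\Gamma=V_{k,k|-k}\left(\sigma^2U-p^{-1}C_{\cdot,-k}V_{-k,-k}^{-1}C_{\cdot,-k}^{\mathrm T}\right).$$

**Theorem 4.** *Suppose $X\sim N_{p,q}(0,U,V)$, $E(XY)$ exists, and $Y\perp\!\!\!\perp X\mid X_{\cdot,\mathcal B}$ with $1\le|\mathcal B|<q$. If the $k$th column of $\Psi$ is nonzero for every $k\in\mathcal B$, then, for fixed $p$ and $q$, the column MRC selects $\mathcal B$ with probability tending to one.*

## Supplementary Materials

The proof of Theorem 2 does not use Theorem 1 and can be read directly after S.1.

### S.1 Proofs of the Propositions

**Proof of Proposition 1.** Put $P=U^{-1}-U^{-1}e_je_j^{\mathrm T}U^{-1}/(e_j^{\mathrm T}U^{-1}e_j)$. The $j$th row and column of $P$ vanish, and $PU$ agrees with $I_p$ outside column $j$. Hence $P_{-j,-j}=U_{-j,-j}^{-1}$, and so $\delta_j=\mathrm{tr}\{(U^{-1}-P)CV^{-1}C^{\mathrm T}\}$. This is the stated formula. ∎

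**Proof of Proposition 2.** The sample covariance matrix $S$ of $\mathrm{vec}(X)$, with divisor $n$, is almost surely positive definite. Let $\mathcal K$ be the set of Kronecker products of a $q\times q$ and a $p\times p$ positive definite matrix. Maximum likelihood minimizes over $\Sigma\in\mathcal K$ the function

$$F(\Sigma)=\mathrm{tr}(\Sigma^{-1}S)-\log\det(\Sigma^{-1}S)-pq=\sum_h(\lambda_h-1-\log\lambda_h),$$

where the $\lambda_h$ are the eigenvalues of $\Sigma^{-1}S$. Each summand is nonnegative, vanishes only at $\lambda_h=1$, and tends to infinity as $\lambda_h$ tends to $0$ or $\infty$.

*Existence.* The sublevel sets of $F$ in the positive definite cone are compact. The normalized factors of $\Sigma\in\mathcal K$ are continuous functions of $\Sigma$: the row factor is the average of the diagonal $p\times p$ blocks, and the column factor is the matrix of block traces divided by the trace of the row factor. Thus $\mathcal K$ is closed in the cone, and a minimizer exists.

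*Uniqueness and equivariance.* The change of data in part 2 acts on $S$ by congruence with $A_2\otimes A_1$. Applying the same congruence to $\Sigma$ preserves $\mathcal K$ and the $\lambda_h$, so it maps minimizers to minimizers. Given two minimizers, simultaneous diagonalization of their factors therefore lets us assume that they are $I$ and $D=\mathrm{diag}(\gamma_h)$. The path $D^t$ lies in $\mathcal K$, and

$$F(D^t)=\sum_h\left(S_{h,h}\gamma_h^{-t}+t\log\gamma_h\right)+\text{constant}$$

is strictly convex in $t$ unless $D=I$. As $t=0$ and $t=1$ both minimize it, $D=I$. This is the geodesic convexity argument of Wiesel (2012). Parts 1 and 2 follow.

*Consistency.* We compare with the true parameter, in the manner of Wald (1949). Since $S\to V\otimes U$,

$$0\le F(\hat V\otimes\hat U)\le F(V\otimes U)\to0.$$

So all eigenvalues of $(\hat V\otimes\hat U)^{-1}S$ tend to $1$, which gives $\hat V\otimes\hat U\to V\otimes U$. Continuity of the factors gives part 3.

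*Likelihood equation.* With the column factor held at $\hat V$, the function of the row factor $U'$ being minimized is, up to a constant,

$$\mathrm{tr}\Big\{U'^{-1}\,n^{-1}\sum_i(X^{(i)}-\bar X)\hat V^{-1}(X^{(i)}-\bar X)^{\mathrm T}\Big\}+q\log\det U'.$$

This is an ordinary Gaussian covariance likelihood, and its minimizer is the matrix in part 4. ∎

**Proof of Proposition 3.** Because $L$ is lower triangular, $G$ and the first $c$ rows of $X$ determine each other. Hence $R\perp\!\!\!\perp Y\mid G$. Together with $R\perp\!\!\!\perp G$, this gives part 1.

By Proposition 2, $\hat U=sL\tilde UL^{\mathrm T}$ and $\hat V=s^{-1}V^{1/2}\tilde VV^{1/2}$. Also $\hat C=L\tilde CV^{1/2}$. Substituting these into Proposition 1 gives (2).

The matrix $ZY$ is integrable because $XY$ is. By part 1, $E|R_{1,1}|\,E|Y|=E|R_{1,1}Y|<\infty$, so $Y$ is integrable and $E(RY)=0$. The law of large numbers gives $\tilde C\to B$, where $B=L^{-1}CV^{-1/2}=L^{\mathrm T}\Psi V^{1/2}$. Proposition 2, applied to $Z$, gives $\tilde U\to I_p$ and $\tilde V\to I_q$. Thus $T\to B$. ∎

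### S.2 Proof of Theorem 1

Relabel so that $j=p$, and use Proposition 3 with $c=p-1$. Then $R$ is a single row and $a_p=e_p$, so (2) gives $n\hat\delta_p=\|\sqrt n\,T_{p,\cdot}\|^2\{1+o_p(1)\}$. The last row of the identity $\tilde UT=\tilde C\tilde V^{-1/2}$ reads

$$\tilde U_{p,p}\,T_{p,\cdot}=\tilde C_{p,\cdot}\tilde V^{-1/2}-\tilde U_{p,-p}\,T_{-p,\cdot}. \tag{3}$$

Since $R$ is centered and independent of $(G,Y)$, the sample covariances between entries of $R$ and entries of $(G,Y)$ are $O_p(n^{-1/2})$. Replacing sample means by population means changes them by $O_p(n^{-1})$. The definition of $\tilde C$, part 4 of Proposition 2, and $\tilde V\to I_q$ therefore give

$$\sqrt n\,\tilde C_{p,\cdot}=\frac1{\sqrt n}\sum_iR^{(i)}(Y^{(i)}-EY)+o_p(1),\qquad \sqrt n\,\tilde U_{p,-p}=\frac1{q\sqrt n}\sum_iR^{(i)}G^{(i)\mathrm T}+o_p(1).$$

Both are $O_p(1)$. Moreover $\tilde U_{p,p}\to1$ and $T_{-p,\cdot}\to B_1:=E(GY)$. So (3) becomes

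$$\sqrt n\,T_{p,\cdot}=\frac1{\sqrt n}\sum_iR^{(i)}H^{(i)}+o_p(1),\qquad H=(Y-EY)I_q-q^{-1}G^{\mathrm T}B_1 .$$

The row $R$ is standard normal and independent of $H$. Hence $RH$ has mean zero and covariance matrix

$$\Omega=E(H^{\mathrm T}H)=\sigma^2I_q-\frac2qB_1^{\mathrm T}B_1+\frac1{q^2}B_1^{\mathrm T}E(GG^{\mathrm T})B_1=\sigma^2I_q-\frac1qB_1^{\mathrm T}B_1,$$

where we used $E(GG^{\mathrm T})=qI_{p-1}$. By the central limit theorem, $n\hat\delta_p$ converges in law to the squared norm of a $N(0,\Omega)$ vector. That is a sum of independent $\chi^2(1)$ variables weighted by the eigenvalues of $\Omega$.

Finally, let $L_1$ be the leading $(p-1)\times(p-1)$ block of $L$. Then $B_1=L_1^{-1}C_{-p,\cdot}V^{-1/2}$ and $L_1L_1^{\mathrm T}=U_{-p,-p}$, so $\Omega=U_{p,p|-p}^{-1}V^{-1/2}\Lambda V^{-1/2}$. ∎

### S.3 Proof of Theorem 2

Relabel so that $\mathcal A=\{1,\dots,c\}$, and use Proposition 3. For $j>c$ we can write $a_j^{\mathrm T}=(0,b_j^{\mathrm T})$, with $b_j$ a unit vector in $\mathbb R^m$.

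*Step 1: the ratio at the true cut diverges.* By (2), $\hat\delta_j\to\|a_j^{\mathrm T}B\|^2$ almost surely. For $j\le c$ the limit is positive, because $a_j^{\mathrm T}B$ is a positive multiple of $e_j^{\mathrm T}\Psi V^{1/2}\neq0$. For $j>c$ it is zero, because the last $m$ rows of $B$ vanish. So, almost surely, the active rows eventually take the top $c$ ranks, the ratios $r_1,\dots,r_{c-1}$ have finite limits, and $r_c\to\infty$.

*Step 2: ratios of inactive statistics are bounded in probability.* Let $W$ consist of the last $m$ rows of $T$. Let $w$ be the longest column of $W$, taking the leftmost in case of a tie.

Fix an orthogonal $m\times m$ matrix $Q$ and replace every $R^{(i)}$ by $QR^{(i)}$. The law of the sample is unchanged, since $R$ is standard normal and independent of $(G,Y)$. By part 2 of Proposition 2, $T$ is multiplied on the left by $\mathrm{diag}(I_c,Q)$, so $W$ becomes $QW$. Column lengths are preserved, so $w$ becomes $Qw$. Thus $Qw$ has the same law as $w$ for every $Q$. Consequently, given $w\ne0$, the direction $\theta=w/\|w\|$ is uniform on the unit sphere of $\mathbb R^m$.

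Take $j,j'>c$. If $w=0$, both statistics vanish and their ratio is $1$. Otherwise, use

$$\|b_{j'}^{\mathrm T}W\|^2\le\|W\|^2\le q\|w\|^2,\qquad \|b_j^{\mathrm T}W\|^2\ge(b_j^{\mathrm T}w)^2$$

in (2). The magnitude of $w$ cancels, leaving

$$\frac{\hat\delta_{j'}}{\hat\delta_j}\le\frac{q\,\kappa}{(b_j^{\mathrm T}\theta)^2},$$

where $\kappa$ is the ratio of the largest to the smallest eigenvalue of $\tilde U$. Hence, for $t>1$ and $\xi$ uniform on the unit sphere of $\mathbb R^m$,

$$\Pr\big(\hat\delta_{j'}/\hat\delta_j>t\big)\le\Pr(\kappa>2)+\Pr\big(\xi_1^2<2q/t\big).$$

The first term tends to zero as $n\to\infty$, since $\tilde U\to I_p$. The second does not depend on $n$ and tends to zero as $t\to\infty$. So $\hat\delta_{j'}/\hat\delta_j=O_p(1)$.

There are finitely many pairs $(j,j')$. The two steps therefore show that $r_h=O_p(1)$ for every $h\ne c$, while $r_c\to\infty$. With probability tending to one, $\hat c=c$ and the top $c$ rows are the active ones, so $\hat{\mathcal A}=\mathcal A$. ∎
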